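# Optimal Step Lengths for the Finite Termination of Broyden's Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Gay proved that Broyden's rank-one methods solve a nonsingular $n\times n$ linear system in at most $2n$ steps if every second step has unit length. We sharpen this theorem to a bound that holds for arbitrary nonzero step lengths. It follows that Broyden's good method, with an explicit step length at every third iteration and unit steps otherwise, terminates in at most $\lfloor 3n/2\rfloor$ steps unless it breaks down. We then find the optimal counts for almost every linear problem. If the step lengths are fixed in advance, Gay's count is exact for the good and bad methods and for every schedule, which answers a question he left open. With the best possible line search, the count is $\lfloor(4n+1)/3\rfloor$ for the good method and $\lfloor 3n/2\rfloor$ for the bad method. On nonlinear problems, under the usual local assumptions, the explicit rule gives $(\lfloor 3n/2\rfloor+1)$-step Q-quadratic convergence, and a variant squares the error in at most $3\lceil n/2\rceil+2$ function evaluations.

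## Contents

1. Introduction
2. Finite Termination on Linear Systems
3. Optimal Step Lengths
4. Local $(\lfloor 3n/2\rfloor+1)$-Step Q-Quadratic Convergence
5. Concluding Remarks
6. References

## 1. Introduction

The rank-one quasi-Newton methods of Broyden [1965] seek a zero $x^*$ of $f:\mathbb R^n\to\mathbb R^n$ without computing derivatives. They keep an approximation $B_k$ to the Jacobian, move some distance along the corresponding Newton direction, and correct $B_k$ to reproduce the observed change in $f$. With $f_k=f(x_k)$, the procedure is as follows.

Choose $x_0\in\mathbb R^n$ and a nonsingular $B_0\in\mathbb R^{n\times n}$. For $k=0,1,2,\dots$, while $f_k\ne0$, let

$$d_k=-B_k^{-1}f_k;\tag{1.1a}$$

$$s_k=\lambda_kd_k,\quad x_{k+1}=x_k+s_k,\quad\text{where }\lambda_k\in\mathbb R\setminus\{0\};\tag{1.1b}$$

$$y_k=f_{k+1}-f_k;\tag{1.1c}$$

$$B_{k+1}=B_k+(y_k-B_ks_k)w_k^T/\lambda_k,\quad\text{where }w_k^Td_k=1.\tag{1.1d}$$

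The *good* method has $w_k=d_k/(d_k^Td_k)$, and the *bad* method has $w_k=B_k^Ty_k/(y_k^TB_kd_k)$. The iteration *breaks down* if a required quantity is undefined or $B_{k+1}$ is singular. By the Sherman–Morrison formula, (1.1) is the family that Gay [1977] writes in terms of $B_k^{-1}$.

Gay showed that every member of the family terminates on a nonsingular linear system once it has taken $n$ unit steps, no two of them adjacent and none of them the initial step. This gives at best $2n$ iterations. He deduced that the good method with unit steps converges locally $2n$-step Q-quadratically, and he asked whether his count for general step lengths is sharp.

Gerber and Luk [1981] extended the termination theorem to rectangular systems, and O'Leary [1995] explained it through a nested sequence of subspaces containing the residuals. Mannel [2021] obtained $2d$-step Q-quadratic convergence when $n-d$ equations are affine and $B_0$ is exact in those rows, and conjectured that $2d-1$ steps suffice for $d>1$. Termination in $n+1$ steps is possible with a different update, namely the projected update of Gay and Schnabel [1977], which orthogonalizes against earlier steps. Deuflhard, Freund, and Walter [1990] proposed line searches suited to the good and bad updates. For these two updates on general systems, however, we know of no earlier step-length rule proved to beat $2n$.

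In Section 2 we bound the progress of any member of (1.1) in terms of the nilpotency index of an explicit triangular matrix. The bound contains Gay's theorems. It also gives termination of the good method, barring breakdown, in $\lfloor 3n/2\rfloor$ steps when the step length of Deuflhard, Freund, and Walter is interleaved with unit steps. In Section 3 we show that the least numbers of steps achievable on almost every linear problem are these:

| | Step lengths fixed in advance | Line search | Step lengths depending on the whole system |
|---|---|---|---|
| Good method | $2n$ | $\lfloor(4n+1)/3\rfloor$ | $n$ |
| Bad method | $2n$ | $\lfloor 3n/2\rfloor$ | $n$ |

Here a line search is any measurable rule that uses the values of $f$ on the current and earlier search lines. Section 4 carries the $\lfloor 3n/2\rfloor$ result over to nonlinear problems, and Section 5 discusses the scope of the results. Arithmetic is exact throughout, and norms are Euclidean.

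## 2. Finite Termination on Linear Systems

In this section and the next, $f(x)=A(x-x^*)$ with $A$ nonsingular. Then (1.1d) reads $B_{k+1}=B_k+(A-B_k)d_kw_k^T$, so $\det B_{k+1}=(w_k^TB_k^{-1}Ad_k)\det B_k$. In the absence of breakdown we may therefore define

$$\tau_k=1/(w_k^TB_k^{-1}Ad_k).$$

The vector $p=d_k-\tau_kB_k^{-1}Ad_k$ satisfies $w_k^Tp=0$, so $B_{k+1}p=B_kp=-f_k-\tau_kAd_k$. Since $B_{k+1}d_k=Ad_k$, it follows that

$$d_{k+1}=(1+\tau_k-\lambda_k)d_k-\tau_kB_k^{-1}Ad_k,\qquad w_k^Td_{k+1}=\tau_k-\lambda_k,\tag{2.1}$$

where $d_{k+1}=0$ on termination. For the good method, $\lambda_k=\tau_k$ thus holds exactly when $d_{k+1}\perp d_k$. This is the step length of [Deuflhard, Freund, & Walter, 1990].

Put $e_k=x_k-x^*$ and $C_k=A^{-1}B_k-I$. The iteration becomes

$$e_k=-(I+C_k)d_k,\qquad e_{k+1}=e_k+\lambda_kd_k,\tag{2.2a}$$

$$C_{k+1}=C_k(I-d_kw_k^T)=C_k+(e_k+d_k)w_k^T.\tag{2.2b}$$

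Let

$$V_k=\operatorname{span}\{C_k^ie_k:i\ge0\},\qquad m_k=\dim V_k.$$

Thus $x_k=x^*$ exactly when $m_k=0$. The invertible map $I+C_k$ carries $V_k$ onto itself, so $d_k\in V_k$, and the vectors $C_k^id_k$ also span $V_k$. The use of such Krylov spaces is due to Gay, and the view of the method as one of nested subspaces is O'Leary's.

**Lemma 2.1:** $V_k=V_{k+1}+\mathbb Rd_k$. In particular, $m_k-1\le m_{k+1}\le m_k$.

*Proof:* By (2.2b), a subspace containing $e_k$ and $d_k$ is invariant under $C_k$ if and only if it is invariant under $C_{k+1}$. Hence $V_k$ is $C_{k+1}$-invariant. It contains $e_{k+1}$, so it contains $V_{k+1}$. Conversely, $V_{k+1}+\mathbb Rd_k$ contains $e_k=e_{k+1}-\lambda_kd_k$, and it is $C_{k+1}$-invariant because $C_{k+1}d_k=0$. It is therefore $C_k$-invariant and contains $V_k$. ∎

It remains to count the steps at which the dimension does not fall. Suppose that $k\ge1$ steps have been taken. Let $D_k=[d_0,\dots,d_{k-1}]$, and define $k\times k$ matrices, indexed from $0$, by

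$$(L_k)_{ij}=\begin{cases}w_i^Td_j,&i>j,\\0,&i\le j,\end{cases}\qquad (T_k)_{ij}=\begin{cases}-\lambda_i,&i>j,\\1-\lambda_i,&i=j,\\0,&i<j.\end{cases}$$

The product $N_k=T_kL_k$ is strictly lower triangular. Let $\nu_k$ be the least positive integer with $N_k^{\nu_k}=0$. We omit the subscript on these matrices when $k$ is fixed, and we write $\mathbf 1=(1,\dots,1)^T$.

**Lemma 2.2:**

(a) $C_kD=DN+e_k\mathbf 1^TL$.

(b) If $Tc=0$ and $\mathbf 1^Tc=0$, then $c=0$. In particular, $\dim\ker T\le1$.

(c) If $La=0$ and $Da=0$, then $a=0$.

*Proof:* From (2.2b) and $C_{j+1}d_j=0$ we get

$$C_kd_j=\sum_{j<i<k}(e_i+d_i)L_{ij}\qquad(j<k).$$

Moreover, $e_i+d_i=e_k+d_i-\sum_{i\le t<k}\lambda_td_t$, which is $e_k$ plus column $i$ of $DT$. This proves (a).

If $c_j$ is the last nonzero entry of $c$, then $(Tc)_j=c_j-\lambda_j\mathbf 1^Tc$, which proves (b). If $a_j$ is the last nonzero entry of $a$, then $w_j^TDa=(La)_j+a_j$, which proves (c). ∎

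**Theorem 2.3:** If Algorithm (1.1), with any choice of the $w_j$ and $\lambda_j$, takes $k\ge1$ steps without breakdown on a nonsingular linear system, then

$$m_k\le m_0-k+\nu_k.\tag{2.3}$$

In particular, $x_k=x^*$ if $k-\nu_k\ge n$.

*Proof:* Let

$$W=\{a\in\mathbb R^k:Da\in V_k\}.\tag{2.4}$$

By Lemma 2.1, the map $a\mapsto Da+V_k$ takes $\mathbb R^k$ onto $V_0/V_k$. Its kernel is $W$, so $\dim W=k-m_0+m_k$. By Lemma 2.2(a), $W$ is invariant under $N$.

Consider the linear map

$$\Phi:V_k\times\mathbb R\to V_k,\qquad \Phi(v,\alpha)=C_kv-\alpha e_k.$$

It is onto by the definition of $V_k$, so its kernel has dimension one. For $a\in W\cap\ker N$, Lemma 2.2(a) shows that $(Da,\mathbf 1^TLa)\in\ker\Phi$. If this pair is zero, then $La=0$ by Lemma 2.2(b), and then $a=0$ by Lemma 2.2(c). Hence $\dim(W\cap\ker N)\le1$.

The restriction of the nilpotent matrix $N$ to $W$ therefore has at most one Jordan block. This gives $\dim W\le\nu_k$, which is (2.3). ∎

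**Corollary 2.4:** In Theorem 2.3, let $I_1,\dots,I_q$ be disjoint intervals of integers in $\{0,\dots,k-1\}$, each ending with a unit step. Suppose that $w_i^Td_j=0$ whenever $j<i$ lie in the same interval and $i$ is not its last element. Then

$$m_k\le m_0-\sum_{t=1}^q(|I_t|-1).$$

*Proof:* Add singletons to obtain a partition of $\{0,\dots,k-1\}$ into $k-\sum_t(|I_t|-1)$ intervals. Each diagonal block of $N$ is the product of the corresponding blocks of $T$ and $L$. On $I_t$, the block of $L$ vanishes outside its last row, and the last column of the block of $T$ is zero. Thus all diagonal blocks of $N$ vanish, and $\nu_k$ is at most the number of intervals. ∎

For intervals of length two the orthogonality condition is vacuous, and we recover Theorems 2.2 and 2.5 of [Gay, 1977]. One interval of length $n+1$ gives the termination of the projected update. For the good method, intervals of length three can be produced by step lengths alone.

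**Theorem 2.5:** Apply the good method to a nonsingular linear system with

$$\lambda_{3j}=\tau_{3j}=\frac{d_{3j}^Td_{3j}}{d_{3j}^TB_{3j}^{-1}Ad_{3j}},\qquad\lambda_{3j+1}\ne0\text{ arbitrary},\qquad\lambda_{3j+2}=1\qquad(j\ge0).$$

Unless it breaks down, it finds $x^*$ in at most $\lfloor 3m_0/2\rfloor\le\lfloor 3n/2\rfloor$ steps. It cannot break down if $\|A^{-1}B_0-I\|<1$.

*Proof:* Let $q=\lfloor m_0/2\rfloor$, and suppose that $x^*$ has not been found in $3q$ steps. By (2.1), $d_{3j+1}\perp d_{3j}$, so Corollary 2.4 applies to the intervals $\{3j,3j+1,3j+2\}$, $j<q$. Thus $1\le m_{3q}\le m_0-2q$. Hence $m_0$ is odd and $V_{3q}=\mathbb Rd_{3q}$. The vector $d_{3q+1}$ lies in this line and is orthogonal to it, so it vanishes. The method therefore terminates in $3q+1=\lfloor3m_0/2\rfloor$ steps.

For the last assertion, $I-d_kw_k^T$ is an orthogonal projector, so (2.2b) gives $\|C_{k+1}\|\le\|C_0\|<1$. ∎

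## 3. Optimal Step Lengths

We now consider only the good and bad methods. Take $x_0=0$, so that $f(x)=f_0+Ax$ and a *problem* is a triple $(A,B_0,f_0)$. "Almost every" refers to Lebesgue measure on these triples. Almost every problem has $m_0=n$.

Suppose that the step lengths are given by rational formulas. Then every quantity computed in finitely many steps is a rational function of the problem. If one problem admits those steps with all divisors, step lengths, and determinants $\det B_j$ nonzero, then so does almost every problem. We shall construct the required examples by running the iteration backwards.

For these examples take $A=I$. The restriction of $w_k^T$ to $V_k$ is then determined by $e_k$ and $C_k|V_k$, for either method. So are the later iterates and the occurrence of breakdown, once the step lengths are given. Accordingly, call $(V,C,e)$ a *state* if $V$ is a Euclidean space, $C$ is a linear map on $V$ with $I+C$ invertible, and the vectors $C^ie$ span $V$. A step takes the state $(V_k,C_k|V_k,e_k)$ to $(V_{k+1},C_{k+1}|V_{k+1},e_{k+1})$. A state is *regular* if $C$ is invertible. The state of dimension zero counts as regular.

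**Lemma 3.1:** Every regular state of dimension $m\ge0$ can be reached without breakdown in each of the following ways.

(a) By either method, from a regular state of dimension $m+1$, in one step of length $2$.

(b) By either method, from a regular state of dimension $m+1$, with any given nonzero step lengths $\lambda_0,\dots,\lambda_r$ such that $r\ge1$, $\lambda_r=1$, and $\lambda_j\ne1$ for $0<j<r$.

(c) By the good method, from a regular state of dimension $m+2$, with step lengths $\tau_0,1,1$.

*Proof:* We first describe one backward step of length $\lambda\ne0$ from an arbitrary state $(V',C',e')$. Let $d\neq0$ be either a vector outside $V'$ or a null vector of $C'$. Put $V=V'+\mathbb Rd$, and extend $C'$ to $V$ by $C'd=0$. Define

$$w=d/\|d\|^2\ \ \text{(good)},\qquad w=(I+C')^Td/\|d\|^2\ \ \text{(bad)},$$

$$g=e'+(1-\lambda)d,\qquad e=g-d,\qquad C=C'-gw^T.$$

Then $w^Td=1$, $e=-(I+C)d$, $e'=e+\lambda d$, and $C'=C+(e+d)w^T$, as in (2.2). Suppose that

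$$I+C\text{ is invertible and }e^Td\ne0.\tag{3.1}$$

In the bad case we have $(I+C)^Td=-(e^Td)w$, so in both cases $w$ is the vector that the method prescribes. By Lemma 2.1, $(V,C,e)$ is a state, and one step takes it to the given state.

Condition (3.1) holds when $d$ is replaced by a sufficiently large multiple of itself. Indeed, $e^Td=e'^Td-\lambda\|d\|^2$. Also $dw^T$ is unchanged by the scaling, and $I+C$ tends to $(I+C')(I-(1-\lambda)dw^T)$, which is invertible since $\lambda\ne0$.

Finally, $C$ and $C'$ agree on $w^\perp$, while $Cd=-g$ and $C'd=0$. Together with the definition of a state, this gives

$$CV=C'V'+\mathbb Rg,\qquad V'=C'V'+\mathbb Re'.\tag{3.2}$$

Now let $(V',C',e')$ be regular.

(a) Take a long $d\notin V'$ and $\lambda=2$. Then $g\notin V'$, so $CV=V$ by (3.2).

(b) Let $u$ be a unit vector orthogonal to $V'$. Put $V=V'+\mathbb Ru$, and let $\bar C$ extend $C'$ with $\bar Cu=0$. For $j=r,r-1,\dots,1$ and large $t$, we construct states $(V,C_j,e_j)$ such that $C_jV=V'$ and

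$$C_j\to\bar C,\qquad e_j/t\to c_ju\ \text{ with }c_j\ne0\qquad(t\to\infty).$$

For $j=r$, take $d_r=tu$. Then $g=e'$ and $w=O(1/t)$, so the assertions hold with $c_r=-1$.

Suppose they hold for $j+1$, where $j\ge1$. The null space of $C_{j+1}$ is a line tending to $\ker\bar C=\mathbb Ru$. Since $\lambda_j\ne1$, it contains a unique $d_j$ for which $g=e_{j+1}+(1-\lambda_j)d_j$ lies in $V'$. With $c_j=c_{j+1}/(1-\lambda_j)$ we have $d_j/t\to-c_ju$. Hence $g=o(t)$ and $w=O(1/t)$, which with (3.2) gives the assertions for $j$. Condition (3.1) holds for large $t$, because $I+\bar C$ is invertible and $e_j^Td_j/t^2\to-c_j^2$.

Fix a large $t$, and let $d_0$ be a long null vector of $C_1$. Since $e_1\notin V'$, the vector $e_1+(1-\lambda_0)d_0$ lies in $V'$ for at most one scaling of $d_0$. Avoiding that scaling, we obtain a regular state by (3.2).

(c) Take a backward unit step with a long $d_2\notin V'$. By (3.2), the resulting state $(V_2,C_2,e_2)$ is not regular. Take another backward unit step with a long $d_1\notin V_2$. The extension of $C_2$ has a null space of dimension at least two, which contains a nonzero vector orthogonal to $d_1$. That vector is a null vector of $C_1$. Use a large multiple of it as $d_0$ in a third backward unit step. Here $g=e_1$, so the resulting state is regular by (3.2). Since $d_0\perp d_1$, (2.1) shows that $\tau_0=\lambda_0=1$. ∎

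We can now answer the question raised after Theorem 2.5 of [Gay, 1977].

**Theorem 3.2:** Let $\lambda_0,\lambda_1,\dots$ be any fixed sequence of nonzero numbers. Put $k_0=-1$, and let $k_i$ be the least $k\ge k_{i-1}+2$ with $\lambda_k=1$, or $\infty$ if there is none. On almost every problem, the good and bad methods do not break down and take exactly $k_n+1$ steps. In particular, they take at least $2n$ steps, and they never terminate if $k_n=\infty$.

*Proof:* Suppose $k_n<\infty$. Starting from the state of dimension zero, apply Lemma 3.1(b) to the groups $\lambda_{k_{i-1}+1},\dots,\lambda_{k_i}$ for $i=n,\dots,1$. This gives a problem on which $k_n+1$ steps are taken without breakdown. The same then holds for almost every problem. Corollary 2.4, with the intervals $\{k_i-1,k_i\}$, gives $x_{k_n+1}=x^*$.

Suppose $k_n=\infty$. For a given $K$, replace $\lambda_k$ by $1$ for all $k\ge K$. The new sequence has $K\le k_n<\infty$. Hence almost every problem admits the first $K$ steps of the original sequence without termination or breakdown. Now take the union over $K$ of the exceptional sets. ∎

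Any improvement on $2n$ therefore requires step lengths that depend on the problem. The next lemma gives a step length that lowers $m_k$ at once. For $X$ of full column rank, write $X^+=(X^TX)^{-1}X^T$.

**Lemma 3.3:** Let $m\ge1$ and $G=[d_k,C_kd_k,\dots,C_k^{m-1}d_k]$. Suppose that $m_k\le m$ and that $C_kG$ has rank $m$. If step $k$ is taken with

$$\lambda_k=1+\frac1{w_k^TG(C_kG)^+d_k},\tag{3.3}$$

then $m_{k+1}=m-1$. Conversely, if step $k$ makes $C_{k+1}$ invertible on $V_{k+1}$, then (3.3) holds.

*Proof:* The hypotheses imply that $m_k=m$ and that $C_k$ is invertible on $V_k$. Thus $p=G(C_kG)^+d_k$ is the solution in $V_k$ of $C_kp=d_k$. By (2.2),

$$e_{k+1}=C_k\big((\lambda_k-1)p-d_k\big),\qquad C_{k+1}V_k=C_k(V_k\cap w_k^\perp).$$

So $e_{k+1}\in C_{k+1}V_k$ if and only if $(\lambda_k-1)w_k^Tp=1$, which is (3.3). The space $C_{k+1}V_k$ is $C_{k+1}$-invariant and has dimension $m-1$. With Lemma 2.1, this proves the first assertion. For the converse, note that $e_{k+1}\in V_{k+1}=C_{k+1}V_{k+1}\subseteq C_{k+1}V_k$. ∎

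Formula (3.3) uses the whole matrix $A$. Evaluating $f$ on the current and earlier search lines reveals only $f_0$ and $Ad_0,\dots,Ad_k$. We therefore define a *line search* to be a sequence of Borel functions giving $\lambda_k\ne0$ in terms of

$$B_0,\ f_0,\ Ad_0,\dots,Ad_k.$$

No limit is placed on its arithmetic or memory.

**Theorem 3.4:** Let $b=3$ for the good method and $b=2$ for the bad method, and let $q=\lceil(n-1)/b\rceil$. Thus $n+q$ equals $\lfloor(4n+1)/3\rfloor$ and $\lfloor3n/2\rfloor$, respectively.

(a) For every line search, the set of problems solved in fewer than $n+q$ steps has measure zero.

(b) There is a line search that solves almost every problem in $n+q$ steps.

(c) For almost every problem, the least number of steps over all sequences of nonzero real step lengths is $n$.

*Proof:* (a) The case $n=1$ is trivial, so let $n\ge2$. Fix a nonsingular $B_0$ and $f_0\ne0$, and give $A$ independent standard normal entries. By Fubini's theorem it suffices to prove the lower bound almost surely.

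We use a conditioning argument familiar from lower bounds for matrix–vector queries; see, e.g., [Simchowitz, El Alaoui, & Recht, 2018]. Let $\mathcal F_j$ be the $\sigma$-field generated by $Ad_0,\dots,Ad_{j-1}$. It determines $f_j$, $B_j$, $d_0,\dots,d_j$, $L_j$, and $T_j$. Suppose that $d_0,\dots,d_j$ are linearly independent. Conditionally on $\mathcal F_j$, the restriction of $A$ to $\{d_0,\dots,d_{j-1}\}^\perp$ is still standard normal. This follows by induction, since each direction is determined by the preceding products and a standard normal matrix acts independently on orthogonal subspaces. Hence $Ad_j$ has a conditional density on $\mathbb R^n$, and

$$Ad_j\text{ almost surely avoids any proper subspace determined by }\mathcal F_j.\tag{3.4}$$

Breakdown at step $j$ means $d_j^TB_j^{-1}Ad_j=0$ for the good method and $(Ad_j)^TB_jd_j=0$ for the bad method. By (3.4), (2.1), and induction, the first $n-1$ steps are almost surely taken without breakdown, and both

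$$\{d_0,\dots,d_{n-1}\}\quad\text{and}\quad\{f_0,Ad_0,\dots,Ad_{n-2}\}\quad\text{are bases of }\mathbb R^n.\tag{3.5}$$

We next show that $\nu_{n-1}\ge q$ almost surely. For $1\le j\le n-1$ put $K_j=D_j\ker L_j$, and put $K_0=\{0\}$. By (3.5), $\dim K_j=\dim\ker L_j$. The form of the last row and column of $L_{j+1}$ gives

$$K_{j+1}=(K_j\cap w_j^\perp)\oplus\mathbb Rd_j.$$

Thus the dimension rises by one if $w_j\perp K_j$, and is otherwise unchanged.

For the bad method and $j\ge1$, we have $d_{j-1}\in K_j$. The number $w_j^Td_{j-1}$ is a nonzero multiple of $(Ad_j)^TB_jd_{j-1}$, which is almost surely nonzero by (3.4). So the dimension stays equal to one.

For the good method, suppose $\dim K_{j+1}=2$. The line $K_j\cap d_j^\perp\subset K_{j+1}$ is determined by $\mathcal F_j$. If $\kappa$ spans it, then (2.1) and (3.4) give

$$\kappa^Td_{j+1}=-\tau_j\kappa^TB_j^{-1}Ad_j\ne0$$

almost surely. So $w_{j+1}$ is not orthogonal to $K_{j+1}$, and the dimension never exceeds two.

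From now on let $k=n-1$. In both cases Lemma 2.2(b) gives

$$\dim\ker N\le\dim\ker T+\dim\ker L\le b.$$

The nilpotent matrix $N$ of order $n-1$ thus has at most $b$ Jordan blocks, and $\nu:=\nu_{n-1}\ge q$.

It remains to show that (2.3) is almost surely an equality at this $k$. By (3.5) we may write $e_k=Da+\alpha d_k$. Here $\alpha\ne0$, since otherwise $f_k$, and hence $f_0$, would lie in the range of $AD$. The space $Z=\ker N^{\nu-1}$ is determined by $\mathcal F_k$ and has dimension at most $n-2$. If $a\in Z$, then

$$Ad_k=(f_k-ADa)/\alpha\in\mathbb Rf_k+ADZ,$$

an event of probability zero by (3.4). So almost surely $N^{\nu-1}a\ne0$, and $a,Na,\dots,N^{\nu-1}a$ are linearly independent. They lie in the $N$-invariant space $W$ of (2.4), because $Da=e_k-\alpha d_k\in V_k$. Hence $V_k$ contains the $\nu+1$ independent vectors

$$d_k,\ Da,\ DNa,\ \dots,\ DN^{\nu-1}a.$$

By Lemma 2.1, termination requires at least $k+m_k\ge n+\nu\ge n+q$ steps.

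(b) For the good method, begin with $q$ groups of step lengths $\tau_{3j},1,1$. For the bad method, begin with $q$ pairs of unit steps. Corollary 2.4 gives

$$m_{bq}\le n':=n-(b-1)q,$$

and $n'\ge0$. Continue with (3.3) for $m=n',n'-1,\dots,1$. These are $bq+n'=n+q$ steps, all given by rational formulas. Whenever they are all admissible, Lemma 3.3 and induction show that they end at $x^*$.

To find one problem on which they are admissible, start from the state of dimension zero and apply Lemma 3.1(a) $n'$ times. Then apply $q$ times either Lemma 3.1(c), for the good method, or Lemma 3.1(b) with step lengths $1,1$, for the bad method. The last $n'$ steps of the resulting run join regular states. By the converse in Lemma 3.3, formula (3.3) is defined at each of them and gives the length $2$ that was used. So the steps are admissible for almost every problem.

These step lengths come from a line search. Formula (3.3) is used only for $k\ge bq\ge n-1$. By then $Ad_0,\dots,Ad_{n-1}$ are available, and by (3.5) they determine $A$ for almost every problem. We complete the definition by setting $\lambda_k=1$ wherever this reconstruction fails or a formula is undefined or zero.

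(c) At least $m_0=n$ steps are needed, by Lemma 2.1. The first two paragraphs of the proof of (b), with $q$ replaced by $0$, show that $n$ steps suffice for almost every problem. ∎

## 4. Local $(\lfloor 3n/2\rfloor+1)$-Step Q-Quadratic Convergence

For nonlinear $f$ we replace $Ad_k$ in Theorem 2.5 by a difference of function values. Put $r_0=f(x_0)$ and, while $r_k\ne0$, let

$$d_k=-B_k^{-1}r_k,\qquad z_k=f(x_k+d_k)-r_k;\tag{4.1a}$$

$$\lambda_k=\frac{d_k^Td_k}{d_k^TB_k^{-1}z_k}\ \text{ if }3\mid k,\qquad\lambda_k=1\ \text{ otherwise};\tag{4.1b}$$

$$s_k=\lambda_kd_k,\qquad x_{k+1}=x_k+s_k;\tag{4.1c}$$

$$r_{k+1}=f(x_{k+1});\tag{4.1d}$$

$$B_{k+1}=B_k+(r_{k+1}-r_k-B_ks_k)s_k^T/(s_k^Ts_k).\tag{4.1e}$$

If $r_k=0$, all later iterates are taken to equal $x_k$.

This *plain version* is the good method with a particular choice of step lengths. It uses four evaluations of $f$ in three iterations. The *economical version* saves the extra evaluation when interpolation is accurate enough. It replaces (4.1d) by

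$$r_{k+1}=\begin{cases}r_k+\lambda_kz_k,&\text{if }3\mid k\text{ and }\|r_k+\lambda_kz_k\|\ge\|r_k\|^{3/2},\\ f(x_{k+1}),&\text{otherwise.}\end{cases}\tag{4.2}$$

**Theorem 4.1:** Suppose that $A$ is nonsingular and that, for all $x$ near $x^*$,

$$\|f(x)-A(x-x^*)\|\le M\|x-x^*\|^2.\tag{4.3}$$

There exist $\gamma,\delta>0$ such that, if $\|x_0-x^*\|\le\delta$ and $\|A^{-1}B_0-I\|\le1/20$, both versions are well defined and converge to $x^*$, and the following hold.

(a) If $r_\ell=f(x_\ell)$ and $\ell\equiv i\pmod 3$ with $i\in\{0,1,2\}$, then

$$\|x_{\ell+J}-x^*\|\le\gamma\|x_\ell-x^*\|^2\quad\text{for all }J\ge\lfloor(3n+i)/2\rfloor.$$

(b) The plain version converges $(\lfloor3n/2\rfloor+1)$-step Q-quadratically and has R-order at least $4^{1/(3n)}$.

(c) From any $x_\ell$ with $3\mid\ell$, the economical version reaches an $x_{\ell'}$ with $3\mid\ell'$ and $\|x_{\ell'}-x^*\|\le\gamma\|x_\ell-x^*\|^2$ in at most $3\lceil n/2\rceil+2$ evaluations of $f$.

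Condition (4.3) holds if $f(x^*)=0$, $f'(x^*)=A$, and $f'$ is Lipschitz continuous at $x^*$.

*Proof:* We follow Gay's plan of comparing the iteration with a linear one. Translate $x^*$ to $0$ and multiply $f$, $r_k$, and $B_k$ by $A^{-1}$. This preserves the iterates and changes only the norm in the test of (4.2). We may thus assume $A=I$, with that test made in a fixed equivalent norm. Constants in $O(\cdot)$ will be independent of $k$, $\ell$, $\delta$, and the starting data.

*The linear step.* For $\|B-I\|\le1/10$ and $r\ne0$, put $d=-B^{-1}r$ and $u=d/\|d\|$. Let $t=1/(u^TB^{-1}u)$ if $3\mid k$, and $t=1$ otherwise. For $f(x)=x$, step $k$ replaces $r$ and $B$ by

$$R_k(B,r)=r+td,\qquad U(B,r)=I+(B-I)(I-uu^T).$$

Set $R_k(B,0)=0$ and $U(B,0)=B$. Since $\|B^{-1}-I\|\le1/9$ and $|t-1|\le1/8$, we have

$$\|R_k(B,r)\|\le\|r\|/4,\qquad\|U(B,r)-I\|\le\|B-I\|.\tag{4.4}$$

The maps $R_k$ and $U$ are positively homogeneous in $r$, of degrees one and zero. They are smooth near the compact set $\{\|B-I\|\le1/10,\ \|r\|=1\}$, and hence Lipschitz on it. For nonzero $r$ and $\hat r$ we also have

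$$\left\|\frac r{\|r\|}-\frac{\hat r}{\|\hat r\|}\right\|\le\frac{2\|r-\hat r\|}{\|r\|}.$$

Therefore, for $B$ and $\hat B$ within $1/10$ of $I$,

$$\|R_k(B,r)-R_k(\hat B,\hat r)\|+\|r\|\,\|U(B,r)-U(\hat B,\hat r)\|=O\big(\|r-\hat r\|+\|r\|\,\|B-\hat B\|\big).\tag{4.5}$$

By (4.4), this remains true if $r$ or $\hat r$ is zero.

*The nonlinear step.* Put $\rho_k=\|r_k\|$ and $\eta_k=\|r_k-x_k\|+\rho_k^2$. Suppose that $r_k\ne0$ and

$$\|B_k-I\|\le1/10,\qquad\eta_k\le c\rho_k,\tag{4.6}$$

where $c\le1/2$ is a sufficiently small constant. Then $\rho_k\le c$, and both $\|x_k\|$ and $\|d_k\|$ lie between $\rho_k/2$ and $2\rho_k$.

By (4.3), $z_k=d_k+O(\eta_k)$. So $\lambda_k$ is defined and equals $t+O(\eta_k/\rho_k)$, and $\|s_k\|$ is comparable to $\rho_k$. Both $f(x_{k+1})$ and $r_k+\lambda_kz_k$ equal $r_k+s_k+O(\eta_k)$. Consequently, in either version,

$$r_{k+1}=R_k(B_k,r_k)+O(\eta_k),\qquad B_{k+1}=U(B_k,r_k)+O(\eta_k/\rho_k),\tag{4.7}$$

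and $r_{k+1}-x_{k+1}=O(\eta_k)$. For small $c$ it follows that $\rho_{k+1}\le\rho_k/2$ and $M\|x_{k+1}\|\le1/2$.

*Local convergence.* For small $\delta$, (4.6) holds at $k=0$ and $\eta_0=O(\rho_0^2)$. Suppose (4.6) holds up to index $k$. If $r_{k+1}=f(x_{k+1})$, then $\|x_{k+1}\|\le2\rho_{k+1}$, and

$$\eta_{k+1}\le(4M+1)\rho_{k+1}^2.\tag{4.8a}$$

Otherwise $3\mid k$, so $r_k=f(x_k)$ and $\eta_k=O(\rho_k^2)$. The test in (4.2) gives $\rho_k^{3/2}=O(\rho_{k+1})$, so

$$\eta_{k+1}=O(\rho_k^2)=O(\rho_{k+1}^{4/3}).\tag{4.8b}$$

Thus $\eta_j=O(\rho_j^{4/3})$ and $\rho_j\le2^{-j}\rho_0$ for $j\le k+1$. By (4.4) and (4.7),

$$\|B_{k+1}-I\|\le\frac1{20}+O\Big(\sum_{j\le k}\rho_j^{1/3}\Big)=\frac1{20}+O(\delta^{1/3}).$$

For small $\delta$, (4.6) therefore holds at $k+1$. Hence the iteration is well defined, it stops only at $x^*$, and it converges.

*Comparison with the linear iteration.* Suppose $r_\ell=f(x_\ell)$, and put $h=\rho_\ell$. By (4.8), $\eta_k=O(h^2)$ for all $k\ge\ell$. Starting from $(\hat B_\ell,\hat r_\ell)=(B_\ell,r_\ell)$, define

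$$\hat r_{k+1}=R_k(\hat B_k,\hat r_k),\qquad\hat B_{k+1}=U(\hat B_k,\hat r_k).$$

By (4.4), $\|\hat B_k-I\|\le1/10$ throughout. Let

$$\Delta_k=\|r_k-\hat r_k\|+\rho_k\|B_k-\hat B_k\|.$$

Then $\Delta_\ell=0$. As long as $r_k\ne0$, (4.5), (4.7), and $\rho_{k+1}\le\rho_k$ give $\Delta_{k+1}=O(\Delta_k+h^2)$.

The linear iteration terminates within $J_i=\lfloor(3n+i)/2\rfloor$ steps. For $i=0$ this is Theorem 2.5. For $i=2$, apply that theorem after one step. For $i=1$, the first two steps have unit length, so by Corollary 2.4 they leave a Krylov dimension of at most $n-1$. Theorem 2.5 then gives a total of at most $2+\lfloor3(n-1)/2\rfloor=J_1$ steps.

Hence either $x^*$ has already been reached, or $\rho_{\ell+J_i}\le\Delta_{\ell+J_i}=O(h^2)$. Since $\rho_k$ decreases and is comparable to $\|x_k\|$, (a) follows.

*Proof of (b).* The first assertion follows from (a). Let $3\mid\ell$. If $n$ is even, apply (a) twice with $J=3n/2$. If $n$ is odd, apply it with $J=(3n-1)/2\equiv1\pmod3$ and then with $J=(3n+1)/2$. In both cases $\|x_{\ell+3n}\|\le\gamma^3\|x_\ell\|^4$, which gives the stated R-order.

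*Proof of (c).* Divide the iterations from $\ell$ onward into groups of three. A group starting at $k$ costs three evaluations, plus one if the test in (4.2) fails. In that event

$$\rho_{k+1}\le\|r_k+\lambda_kz_k\|+O(\eta_k)=O(\rho_k^{3/2}).$$

Stop after $\lceil n/2\rceil$ groups or after the second group in which the test fails, whichever comes first. At most $3\lceil n/2\rceil+2$ evaluations have been used. In the first case the error is $O(h^2)$ by (a). In the second it is $O(h^{9/4})$. ∎

## 5. Concluding Remarks

Theorem 2.3 and the proof of Theorem 3.4 explain the constants. The number of steps that fail to lower $m_k$ is bounded by the size of the largest Jordan block of $TL$. The factor $T$ has nullity at most one. During the first $n-1$ steps on almost every problem, a line search can raise the nullity of $L$ to two for the good method, but no further, and it cannot raise it above one for the bad method. The two methods thus have the same count for every fixed schedule, but different optimal constants, $4/3$ and $3/2$, under a line search.

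The line search of Theorem 3.4(b) shows that the lower bound is exact, and is not meant for computation. Its final steps use a reconstruction of $A$, and we prove its count only for almost every linear problem. The rule of Theorem 2.5 needs no stored history and applies to every nonsingular linear problem on which the method does not break down. The products defining $\tau_k$ already occur in the inverse form of the good update.

For nonlinear problems, Gay's theorem guarantees a squaring of the error in $2n$ evaluations. The plain version of (4.1) improves the number of iterations, but its extra evaluations cancel the gain per evaluation. The economical version needs at most $3\lceil n/2\rceil+2$ evaluations, which is fewer than $2n$ for all $n\ge8$ and asymptotically saves a quarter of them. We have not proved a lower bound for nonlinear problems, and we do not know whether the constant $3/2$ in Theorem 4.1 can be lowered by step lengths alone.
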